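\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\T}{{\sf T}}
\newcommand{\rankL}{\mathrm{rank_L}}
\newcommand{\rankR}{\mathrm{rank_R}}
\newcommand{\sL}{\sigma^{\mathrm{L}}}
\newcommand{\sR}{\sigma^{\mathrm{R}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\imul}{\cdot_{\scriptscriptstyle\triangleleft}}
\newcommand{\ci}{\mathbf{i}}
\newcommand{\cj}{\mathbf{j}}
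\newcommand{\ck}{\mathbf{k}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\journal{}

\begin{document}

\begin{frontmatter}

\title{On the left and right singular values of quaternion Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the stability of the equality between the left and right ranks of quaternion Hankel matrices, recently proved by Flores, Flamant and Le Bihan.
We show that the left and right singular values of an $F\times G$ quaternion Hankel matrix are comparable index by index, and we estimate the best constant from both sides.
For $1\leq r<F\leq G$, the best constant for the $(r+1)$-th singular value equals $B=\binom{G-1}{r}/\binom{F-1}{r}$ up to a factor $C^{\min(r,G-F)}$, where $C$ is absolute.
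It also lies between $B^{1/2}$ and $G^5B^{73}$.
In particular, its exact order is $(G/F)^r$ for fixed $r$, and $(F/(F-r))^{G-F}$ for fixed $G-F$.
The equality of ranks is recovered as the case of a vanishing singular value.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Many methods in signal processing and time series analysis detect a linear recurrence in a sequence through the rank of a Hankel matrix \cite{gillard,golyandina}.
For a sequence $h_0,\ldots,h_{N-1}$, the Hankel matrix with $F$ rows and $G$ columns is
\begin{equation}\label{eq:hankel}
\bfH=\begin{bmatrix}
h_0&h_1&\cdots&h_{G-1}\\
\vdots&\vdots&&\vdots\\
h_{F-1}&h_F&\cdots&h_{N-1}
\end{bmatrix},\qquad N=F+G-1.
\end{equation}
Over a field, the dependence of its rank on $F$ and $G$ is classical \cite{heinig,alpin}.
A quaternion matrix has two ranks, a left one and a right one, which need not agree \cite{zhang,flamant}.
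Flores, Flamant and Le Bihan showed that the Hankel structure forces them to agree.

\begin{theorem}[{\cite[Theorems 14 and 15]{flores}}]\label{thm:known}
For any sequence of $N$ quaternions, there is an integer $S$ such that $\rankL(\bfH)=\rankR(\bfH)=\min(F,G,S)$ whenever $F+G-1=N$.
\end{theorem}

With measured data, the rank is typically full and one inspects singular values instead.
These also come in two families, $\sL_k(\bfH)$ and $\sR_k(\bfH)$.
Theorem \ref{thm:known} says that $\sL_k(\bfH)$ and $\sR_k(\bfH)$ vanish together, but it does not say that one is small when the other is small.
Singular values and eigenvalues of quaternion Toeplitz matrices have been studied through their asymptotic distribution \cite{lailoune,lin}.
To our knowledge, however, no quantitative form of Theorem \ref{thm:known} is available.

This paper provides such a form, together with lower bounds on the constants.
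For $1\leq r<F\leq G$, let $\kappa_r$ be the smallest constant such that
\[
\kappa_r^{-1}\,\sR_{r+1}(\bfH)\leq\sL_{r+1}(\bfH)\leq\kappa_r\,\sR_{r+1}(\bfH)
\]
for all quaternion Hankel matrices of size $F\times G$.
Our main result (Theorem \ref{thm:main}) states that
\[
9^{-t}B\leq\kappa_r\leq2^{17t}B,\qquad\text{where}\quad B=\binom{G-1}{r}\Big/\binom{F-1}{r},\quad t=\min(r,G-F),
\]
and that $B^{1/2}\leq\kappa_r\leq G^5B^{73}$.
The finiteness of these constants already implies the equality of ranks.
We also obtain a quantitative form of the formula $\min(F,G,S)$, by comparing the singular values of Hankel matrices of different shapes (Theorem \ref{thm:step}).

Our proofs do not use Theorem \ref{thm:known}.
They start from the classical observation that kernel vectors of a Hankel matrix, viewed as polynomials, can be shifted \cite{heinig}.
The difficulty is that the shifts of an approximate kernel may be nearly linearly dependent.
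For a single vector, this is the problem of bounding the norms of the factors of a polynomial, studied by Gelfond and Boyd (see \cite{boyd}).
Here a whole subspace must be controlled, with non-commuting coefficients.
We do so by a trace inequality when $G-F$ is small, and by polynomial division when $r$ is small.

The rest of the paper has three parts.
Section \ref{sec:prelim} fixes notation and recalls facts on quaternion matrices and polynomials.
Section \ref{sec:main} proves the upper and lower bounds.
Section \ref{sec:discussion} discusses their consequences and the questions left open.

\section{Preliminaries}\label{sec:prelim}

Let $\bbH$ be the algebra of quaternions, with imaginary units $\ci,\cj,\ck$.
We identify $\bbC$ with $\bbR\oplus\ci\bbR$, so that $\cj\lambda=\overline\lambda\cj$ for $\lambda\in\bbC$.
Entries of vectors and matrices are indexed from $0$.
We write $\overline\bfA$, $\bfA^\T$ and $\bfA^*=\overline\bfA{}^\T$ for the conjugate, transpose and adjoint of $\bfA$.
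The Euclidean and operator norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_{\rm F}$, and the $\ell^1$ norm of a vector by $\|\cdot\|_1$.

Following \cite{flamant,flores}, we use two matrix products,
\[
\bfA\bfB:=\Big[\sum_ja_{ij}b_{jk}\Big]_{i,k}\quad\text{and}\quad\bfA\imul\bfB:=\Big[\sum_jb_{jk}a_{ij}\Big]_{i,k}.
\]
The ranks $\rankR(\bfA)$ and $\rankL(\bfA)$ are the dimensions of the ranges of the right linear map $x\mapsto\bfA x$ and of the left linear map $x\mapsto\bfA\imul x$.

Quaternion matrices have a singular value decomposition \cite[Theorem 7.2]{zhang}, and the spectral theorem holds for Hermitian quaternion matrices \cite{zhang,rodman}.
We denote by $\sigma_1(\bfA)\geq\sigma_2(\bfA)\geq\cdots$ the singular values of $x\mapsto\bfA x$, completed by zeros.
By the min-max principle, $\sigma_{r+1}(\bfA)\leq\varepsilon$ if and only if $\|\bfA x\|\leq\varepsilon\|x\|$ on a right subspace of codimension at most $r$.
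A real subspace of real codimension at most $4r$ is also sufficient, since the underlying real linear map has the same singular values, each repeated four times.

\begin{definition}[Left and right singular values]
The right and left singular values of $\bfA$ are
\[
\sR_k(\bfA):=\sigma_k(\bfA)\quad\text{and}\quad\sL_k(\bfA):=\sigma_k(\overline\bfA)=\sigma_k(\bfA^\T).
\]
\end{definition}

Since $\bfA\imul x$ is the conjugate of $\overline\bfA\,\overline x$, the $\sL_k(\bfA)$ are the singular values of $x\mapsto\bfA\imul x$.
Thus $\rankL(\bfA)$ and $\rankR(\bfA)$ count the nonzero left and right singular values, respectively.
The next two elementary facts hold without any structure on $\bfA$.

\begin{lemma}\label{lem:general}
One has $\sL_1(\bfA)\leq2\|\bfA\|$ and $\rankR(\bfA\imul\bfB)\leq4\,\rankR(\bfA)$.
\end{lemma}
\begin{proof}
The first bound follows from $\overline\bfA=-\frac12(\bfA+\ci\bfA\ci+\cj\bfA\cj+\ck\bfA\ck)$.
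For the second one, take a basis of the right span of the columns of $\bfA$, and split each basis vector into its four real components.
The left and right spans of these real vectors coincide, and they contain the columns of $\bfA\imul\bfB$.
\end{proof}

We identify $x\in\bbH^m$ with the polynomial $\sum_nx_nz^n$, where $z$ commutes with quaternions, and denote by $\calP_m$ the space of quaternion polynomials of degree less than $m$.
The triangle inequality gives $\|xy\|\leq\|x\|\,\|y\|_1$ and $\|xy\|\leq\|x\|_1\|y\|$.
Every nonzero quaternion polynomial factors as $c(z-q_1)\cdots(z-q_n)$ with $c,q_i\in\bbH$ \cite{niven}.

Three results on commutative polynomials will be needed.
Here $T_n$ is the Chebyshev polynomial of degree $n$.
\begin{enumerate}
\item[(P1)] Let $Q$ be a real polynomial of degree at most $n$, and $I$ an interval with midpoint $c$ and length $|I|>0$.
For real $y\notin I$, Chebyshev's inequality \cite{rivlin} gives
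\[
|Q(y)|\leq T_n\Big(\frac{2|y-c|}{|I|}\Big)\max_I|Q|\leq\Big(\frac{4|y-c|}{|I|}\Big)^n\max_I|Q|.
\]
\item[(P2)] Let $Q$ be a complex polynomial of degree at most $n$, with $|Q|\leq1$ on a subset of the unit circle of length at least $2\pi-s$, where $0<s\leq\pi/2$.
The Remez inequality of \cite{tikhonov} gives $|Q|\leq T_n(\sec(s/4))\leq e^{ns/2}$ on the whole circle.
\item[(P3)] For $m>r$, the minimum of $\sum_{n=0}^{m-1}|Q(n)|^2$ over monic polynomials $Q$ of degree $r$ equals $c_r\prod_{i=-r}^r(m+i)$, where $c_r>0$ depends only on $r$.
This is the norm formula for discrete Chebyshev polynomials \cite[Section 2.8]{szego}.
\end{enumerate}

\section{The left and right singular values of quaternion Hankel matrices}\label{sec:main}

Transposition exchanges left and right singular values, so we assume $F\leq G$ and set $d:=G-F$.
For $1\leq m\leq N$, let
\[
\bfH_m:=[h_{i+k}]_{0\leq i\leq N-m,\ 0\leq k<m}
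\]
be the Hankel matrix of the sequence with $m$ columns.
The matrix \eqref{eq:hankel} is $\bfH=\bfH_G$, and its transpose is $\bfH_F$.
Hence $\sR_k(\bfH)=\sigma_k(\bfH_G)$ and $\sL_k(\bfH)=\sigma_k(\bfH_F)$.

\begin{definition}\label{def:kappa}
For $0\leq r<F$, let $\kappa_r=\kappa_r(F,G)$ be the smallest constant, possibly infinite, such that $\sigma_{r+1}(\bfH_G)\leq\kappa_r\,\sigma_{r+1}(\bfH_F)$ for every sequence of $N$ quaternions.
\end{definition}

Conjugating the sequence exchanges the two singular values.
Therefore $\kappa_r$ is also the best constant in the reverse inequality, in agreement with the introduction.
Square Hankel matrices are symmetric, so that $\kappa_r=1$ when $d=0$.
Moreover, $\kappa_0\leq2$ by Lemma \ref{lem:general}.
No absolute bound holds in general, even with two rows.

\begin{example}\label{ex:two}
Let $F=2$, let $G$ be even, and set $\theta=\pi/G$ and $h_n=e^{\cj\theta n}\,\ci^n$.
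Then
\[
\sum_{n=0}^{G-1}h_{n+1}\overline{h_n}=\sum_{n=0}^{G-1}e^{\cj\theta(2n+1)}\ci=0,\qquad
\sum_{n=0}^{G-1}\overline{h_n}h_{n+1}=\sum_{n=0}^{G-1}\big(\cos\theta+(-1)^n\cj\sin\theta\big)\ci=G\cos\theta\,\ci.
\]
Both right singular values of $\bfH$ equal $\sqrt G$, whereas the left ones are $\sqrt{G(1\pm\cos\theta)}$.
As $G$ grows, $\sR_2(\bfH)\to\infty$ while $\sL_2(\bfH)\to0$.
\end{example}

The growth of $\kappa_r$ will be expressed through
\begin{equation}\label{eq:B}
B:=\frac{\binom{G-1}{r}}{\binom{F-1}{r}}=\prod_{m=F}^{G-1}\frac m{m-r}=\frac{\binom{G-1}{d}}{\binom{G-1-r}{d}}.
\end{equation}
The first expression equals $\prod_{i=1}^r\frac{G-i}{F-i}$.
Together with $(n/k)^k\leq\binom nk\leq(en/k)^k$, this gives, for $r,d\geq1$,
\begin{equation}\label{eq:Bbounds}
\Big(\frac GF\Big)^r\leq B\leq\Big(\frac{e(G-1)}{F-1}\Big)^r\qquad\text{and}\qquad B\leq\Big(\frac{e(G-1)}{G-1-r}\Big)^d.
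\end{equation}

We begin with the comparison of two consecutive shapes.
For $\eta>0$, define
\[
\bfT_m:=(\bfI+\eta^{-2}\bfH_m^*\bfH_m)^{-1},\qquad\varphi(y):=\frac{\eta^2}{\eta^2+y^2}.
\]
The eigenvalues of $\bfT_m$ are $\varphi(\sigma_k(\bfH_m))$ for $1\leq k\leq m$.
Its trace can thus be seen as a smoothed dimension of the kernel of $\bfH_m$.
Let $\bfJ_0,\bfJ_1:\calP_m\to\calP_{m+1}$ be the isometries $x\mapsto x$ and $x\mapsto zx$.

\begin{lemma}\label{lem:trace}
Let $1\leq m<N$.
For $\bfJ\in\{\bfJ_0,\bfJ_1\}$, the matrix $\bfT_{m+1}-\bfJ\bfT_m\bfJ^*$ is positive semidefinite of rank at most $2$.
Moreover,
\begin{equation}\label{eq:trace}
\tr\bfT_{m+1}\geq\Big(1+\frac1m\Big)\tr\bfT_m.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bfM=\bfT_{m+1}^{-1}$.
By the Hankel structure, $\bfH_{m+1}\bfJ$ is $\bfH_m$ without its last or its first row.
Hence $\bfT_m^{-1}-\bfJ^*\bfM\bfJ$ is positive semidefinite of rank at most $1$, and so is $(\bfJ^*\bfM\bfJ)^{-1}-\bfT_m$.
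Furthermore,
\[
\bfM^{-1}-\bfJ(\bfJ^*\bfM\bfJ)^{-1}\bfJ^*=\bfM^{-1/2}(\bfI-\boldsymbol\Pi)\bfM^{-1/2},
\]
where $\boldsymbol\Pi$ is the orthogonal projector onto the range of $\bfM^{1/2}\bfJ$, which has codimension $1$.
These two facts prove the first claim.

Let $a_0,\ldots,a_{m-1}$ and $b_0,\ldots,b_m$ be the diagonal entries of $\bfT_m$ and $\bfT_{m+1}$.
The first claim gives $b_k\geq a_k$ and $b_{k+1}\geq a_k$ for all $k<m$.
If $a_l$ is the largest of the $a_k$, then
\[
\sum_kb_k\geq\sum_{k\leq l}a_k+\sum_{k\geq l}a_k=\tr\bfT_m+a_l,
\]
and $a_l\geq\frac1m\tr\bfT_m$.
\end{proof}

A suitable choice of $\eta$ turns this trace inequality into a bound on each singular value.

\begin{theorem}\label{thm:step}
Let $1\leq m<N$ and $r\geq0$. Then
\begin{align}
\sigma_{r+1}(\bfH_{m+1})&\leq\frac{4m}{m-r}\,\sigma_{r+1}(\bfH_m)&&\text{if }r<m,\label{eq:up}\\
\sigma_{r+1}(\bfH_m)&\leq\frac{4(N-m)}{N-m-r}\,\sigma_{r+1}(\bfH_{m+1})&&\text{if }r<N-m.\label{eq:down}
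\end{align}
In particular, $\kappa_r\leq4^dB$ for $0\leq r<F$.
\end{theorem}
\begin{proof}
Let $r<m$ and $\sigma=\sigma_{r+1}(\bfH_{m+1})$.
We may assume $\sigma>\sigma_{r+1}(\bfH_m)$.
Take any $\varepsilon$ strictly between these two numbers and set $\eta=\sqrt{\varepsilon\sigma}$, so that
\[
\varphi(\varepsilon)=\frac\sigma{\sigma+\varepsilon},\qquad\varphi(\sigma)=1-\varphi(\varepsilon)=\frac\varepsilon{\sigma+\varepsilon}.
\]
For $0<y<1$, let $\nu(y)$ be the number of eigenvalues of $\bfT_{m+1}$ larger than $y$, minus the same number for $\bfT_m$.
Then $\tr\bfT_{m+1}-\tr\bfT_m=\int_0^1\nu(y)\,dy$, and $\nu\leq2$ by the rank bound of Lemma \ref{lem:trace}.

If $\varphi(\sigma)<y<\varphi(\varepsilon)$, then $\bfT_{m+1}$ has at most $m-r$ eigenvalues larger than $y$, while $\bfT_m$ has at least $m-r$.
Thus $\nu(y)\leq0$ on this interval.
Using \eqref{eq:trace} and $\tr\bfT_m\geq(m-r)\varphi(\varepsilon)$, we obtain
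\[
\frac{m-r}m\,\frac\sigma{\sigma+\varepsilon}\leq\tr\bfT_{m+1}-\tr\bfT_m\leq2\big(\varphi(\sigma)+1-\varphi(\varepsilon)\big)=\frac{4\varepsilon}{\sigma+\varepsilon}.
\]
Letting $\varepsilon$ decrease to $\sigma_{r+1}(\bfH_m)$ proves \eqref{eq:up}.

The matrices $\bfH_{m+1}^*$ and $\bfH_m^*$ are the Hankel matrices of the conjugate sequence with $N-m$ and $N-m+1$ columns.
Applying \eqref{eq:up} to them gives \eqref{eq:down}.
Finally, the product of the inequalities \eqref{eq:up} for $m=F,\ldots,G-1$ gives $\kappa_r\leq4^dB$.
\end{proof}

Theorem \ref{thm:step} contains Theorem \ref{thm:known}.
Indeed, let $S=\max_m\rankR(\bfH_m)$ and suppose that $r=\rankR(\bfH_m)<\min(m,N+1-m)$ for some $m$.
Then \eqref{eq:up} and \eqref{eq:down} propagate $\sigma_{r+1}(\bfH_m)=0$ to all shapes, so that $r=S$.
Hence $\rankR(\bfH_m)=\min(m,N+1-m,S)$ for all $m$, and it remains to take $m=F$ and $m=G$.

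The factor $4^d$ is too large when $d$ is much larger than $r$, and a different argument is then required.
Until the end of the proof of Proposition \ref{prop:remez}, we fix $1\leq r<F$ and use the following notation.
Let $\varepsilon=\sigma_{r+1}(\bfH_F)$, and let $V\subset\calP_F$ be a right subspace of codimension $r$ on which $\|\bfH_Fx\|\leq\varepsilon\|x\|$.
Let $\bfP$ be the orthogonal projector onto $V$.

For $x\in\calP_F$ and $0\leq\tau\leq d$, the vector $\bfH_G(z^\tau x)$ consists of the entries $\tau,\ldots,\tau+F-1$ of $\bfH_Fx$.
By right linearity, it follows that
\begin{equation}\label{eq:shift}
\|\bfH_G(xb)\|\leq\varepsilon\|x\|\,\|b\|_1\qquad\text{for }x\in V,\ b\in\calP_{d+1}.
\end{equation}
We need a more precise estimate for sums of shifts of different elements of $V$.

\begin{lemma}\label{lem:synthesis}
For any $x^{(0)},\ldots,x^{(d)}\in V$,
\[
\Big\|\bfH_G\sum_{\tau=0}^dz^\tau x^{(\tau)}\Big\|^2\leq8(r+1)\min(F,d+1)\,\varepsilon^2\sum_{\tau=0}^d\|x^{(\tau)}\|^2.
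\]
\end{lemma}
\begin{proof}
The bound with the constant $(d+1)\varepsilon^2$ follows from \eqref{eq:shift} and the Cauchy--Schwarz inequality.
It remains to prove it with the constant $8(r+1)F\varepsilon^2$.

Fix a unit vector $\xi\in\bbH^F$, and let $\bfM$ be the $(d+1)\times F$ matrix with entries $M_{\tau k}=\sum_i\overline{\xi_i}\,h_{i+\tau+k}$.
Then
\[
\xi^*\bfH_G\sum_\tau z^\tau x^{(\tau)}=\sum_\tau\big(\bfM\bfP x^{(\tau)}\big)_\tau.
\]
By the Cauchy--Schwarz inequality, it suffices to show that $\|\bfM\bfP\|_{\rm F}^2\leq8(r+1)F\varepsilon^2$.

First, $\bfM\bfP$ is the sum over $i$ of $\overline{\xi_i}$ times the block of rows $i,\ldots,i+d$ of $\bfH_F\bfP$.
Therefore $\|\bfM\bfP\|\leq\|\xi\|_1\varepsilon\leq\sqrt F\varepsilon$.

Second, $\bfM=\bfH_{2F-1}\imul\boldsymbol\Xi$, where the $F$ columns of $\boldsymbol\Xi$ are the unit vectors $z^k\overline\xi$.
The first $F$ columns of $\bfH_{2F-1}$ form a submatrix of $\bfH_F$, and so do its last $F-1$ columns.
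Since $\bfH_F$ is within $\varepsilon$ of a matrix of right rank at most $r$, we can write $\bfH_{2F-1}=\bfX+\bfE$ with $\rankR(\bfX)\leq2r$ and $\|\bfE\|\leq\sqrt2\varepsilon$.
By Lemma \ref{lem:general}, $\bfX\imul\boldsymbol\Xi$ has right rank at most $8r$, and each column of $\bfE\imul\boldsymbol\Xi$ has norm at most $2\sqrt2\varepsilon$.
Thus $\bfM\bfP$ is within Frobenius distance $\sqrt{8F}\varepsilon$ of a matrix of right rank at most $8r$.
The Eckart--Young theorem gives $\sum_{k>8r}\sigma_k(\bfM\bfP)^2\leq8F\varepsilon^2$.
The first $8r$ singular values contribute at most $8rF\varepsilon^2$, which proves the claim.
\end{proof}

The next proof uses polynomials of $V$ supported on arithmetic progressions, in the spirit of decimation in Prony's method \cite{batenkov}.

\begin{proposition}\label{prop:long}
If $1\leq r<F$ and $r\leq d$, then $\kappa_r\leq64(r+1)(830\,G/F)^r$.
\end{proposition}
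\begin{proof}
Set $L=\lfloor\min(F,d+1)/(r+1)\rfloor\geq1$ and $n_0=F-(r+1)L$. Then
\begin{equation}\label{eq:L}
\min(F,d+1)\leq2(r+1)L,\qquad\frac F{4G}\leq\frac{rL}d\leq1,\qquad G-1-n_0\leq2d.
\end{equation}
For $0\leq s<L$, the polynomials $z^{n_0+s}u(z^L)$ with $\deg u\leq r$ form a right subspace of $\calP_F$ of dimension $r+1$.
This subspace contains a unit vector $v_s=z^{n_0+s}u_s(z^L)$ of $V$.
The $v_s$ have disjoint supports, so they are orthonormal.

Step 1. We choose a real polynomial to divide by.
Factor $u_s=c_s\prod_i(z-q_{s,i})$ and define the real polynomial
\[
\mu_s(y)=|c_s|\prod_i(y-|q_{s,i}|).
\]
It has degree at most $r$, and $|\mu_s(-1)|\geq\|u_s\|_1\geq1$.
By \eqref{eq:L}, the interval $I=[2^{L/d},(2e^r)^{L/d}]$ lies in $[1,2e]$ and has length at least $rL/d\geq F/(4G)$.
Its midpoint is at distance less than $7$ from $-1$.
Applying (P1) to $\sum_s\mu_s^2$ at the point $-1$, we find $\rho>1$ with $\rho^L\in I$ and
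\begin{equation}\label{eq:rho}
2\leq\rho^d\leq2e^r,\qquad\Sigma:=\sum_s\mu_s(\rho^L)^2\geq L\Big(\frac F{112\,G}\Big)^{2r}.
\end{equation}
Let $a=z^d-\rho^d$.

Step 2. We invert $v_s$ modulo $a$.
Since $a$ is central, we may identify $\bbH[z]/(a)$ with $\calP_d$, and we equip this space with the norm $\|p\|_\rho^2=\sum_{n<d}|p_n|^2\rho^{2n}$.
Multiplication by $z$ multiplies this norm by exactly $\rho$.
Hence $\|(z^L-q)p\|_\rho\geq|\rho^L-|q||\,\|p\|_\rho$ for $q\in\bbH$, and
\[
\|v_sp\|_\rho\geq\rho^{n_0}|\mu_s(\rho^L)|\,\|p\|_\rho,
\]
all products being taken modulo $a$.
For $w\in\calP_G$, the Cauchy--Schwarz inequality and $\rho^d\geq2$ give
\[
\|w\bmod a\|_\rho^2=\sum_{i=0}^{d-1}\Big|\sum_{n\equiv i\ ({\rm mod}\ d)}w_n\rho^n\Big|^2\leq4\rho^{2(G-1)}\|w\|^2.
\]
Consequently, if $\mu_s(\rho^L)\neq0$, there is a unique $p^{(s)}\in\calP_d$ with $v_sp^{(s)}\equiv w$ modulo $a$.
It depends right linearly on $w$, and by \eqref{eq:L} and \eqref{eq:rho},
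\[
\|p^{(s)}\|\leq\|p^{(s)}\|_\rho\leq\frac{2\rho^{2d}\|w\|}{|\mu_s(\rho^L)|}\leq\frac{8e^{2r}\|w\|}{|\mu_s(\rho^L)|}.
\]

Step 3. We average these representations of $w$.
Set $g^{(s)}=p^{(s)}\mu_s(\rho^L)^2/\Sigma$, with $g^{(s)}=0$ if $\mu_s(\rho^L)=0$.
The weights $\mu_s(\rho^L)^2/\Sigma$ sum to $1$, so that
\[
w=xa+\sum_sv_sg^{(s)}
\]
for a unique $x\in\calP_F$, which depends right linearly on $w$.
By \eqref{eq:rho} and $112e^2<830$,
\[
\sum_s\|g^{(s)}\|^2\leq\frac{64e^{4r}}\Sigma\|w\|^2\leq\frac{A^2}L\|w\|^2,\qquad A:=8(830\,G/F)^r.
\]
Write $\sum_sv_sg^{(s)}=\sum_\tau z^\tau x^{(\tau)}$ with $x^{(\tau)}=\sum_sv_sg^{(s)}_\tau\in V$.
By orthonormality, $\sum_\tau\|x^{(\tau)}\|^2=\sum_s\|g^{(s)}\|^2$.
Lemma \ref{lem:synthesis} and \eqref{eq:L} then give
\begin{equation}\label{eq:part1}
\Big\|\bfH_G\sum_sv_sg^{(s)}\Big\|\leq4(r+1)A\,\varepsilon\|w\|.
\end{equation}

Since $\|v_s\|_1\leq\sqrt{r+1}$, we also have $\|xa\|\leq(1+\sqrt{r+1}\,A)\|w\|$.
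Moreover, $\|xa\|\geq(\rho^d-1)\|x\|$ and $\|a\|_1=\rho^d+1\leq3(\rho^d-1)$.
If $x\in V$, it follows from \eqref{eq:shift} that
\begin{equation}\label{eq:part2}
\|\bfH_G(xa)\|\leq3\varepsilon\|xa\|\leq4(r+1)A\,\varepsilon\|w\|.
\end{equation}
The condition $x\in V$ defines a right subspace of $\calP_G$ of codimension at most $r$.
On this subspace, \eqref{eq:part1} and \eqref{eq:part2} give $\|\bfH_Gw\|\leq8(r+1)A\,\varepsilon\|w\|$.
The min-max principle concludes the proof.
\end{proof}

When both $r$ and $d$ are small compared with $F$, the quantity $\log B$ is of order $rd/F$, which is much smaller than $\min(r,d)$.
The last upper bound captures this scale.

\begin{proposition}\label{prop:remez}
If $1\leq r\leq F/32$, then $\kappa_r\leq G^5\exp(16\pi rd/F)$.
\end{proposition}
\begin{proof}
We may assume $d\geq1$.
For $\lambda\in\bbC$ with $|\lambda|=1$, consider the real linear evaluation map $e_\lambda:\calP_F\to\bbH$ given by $x\mapsto x(\lambda)=\sum_nx_n\lambda^n$.
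For the real Euclidean structures, $e_\lambda e_\lambda^*=F\bfI$.
Let $b_1,\ldots,b_{4r}$ be a real orthonormal basis of $V^\perp$, and set
\[
\omega(\lambda)=\tr\big(e_\lambda(\bfI-\bfP)e_\lambda^*\big)=\sum_i|b_i(\lambda)|^2.
\]
By Parseval's identity, $\omega$ has mean $4r$ on the circle.
The complement of the compact set $\Omega=\{\lambda:\omega(\lambda)\leq F/2\}$ therefore has length at most $16\pi r/F\leq\pi/2$.
For $\lambda\in\Omega$, one has $e_\lambda\bfP e_\lambda^*\succeq\frac F2\bfI\succeq\bfI$.
Hence the restriction of $e_\lambda$ to $V$ has a real linear right inverse of norm at most $1$.

Choose Fekete points $\lambda_1,\ldots,\lambda_d\in\Omega$, that is, points maximizing $\prod_{i<k}|\lambda_i-\lambda_k|$.
By maximality, their Lagrange polynomials $\ell_1,\ldots,\ell_d$ satisfy $|\ell_i|\leq1$ on $\Omega$.
By (P2) and Parseval's identity,
\[
\|\ell_i\|_1\leq\sqrt d\,\|\ell_i\|\leq\Lambda:=\sqrt G\exp(8\pi rd/F).
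\]
Let $a=\prod_i(z-\lambda_i)$.
Since $a=a'(\lambda_i)(z-\lambda_i)\ell_i$, we have $\|a\|_1\leq2\Lambda|a'(\lambda_i)|$ for each $i$.

Given $w\in\calP_G$, the right inverses above provide $x^{(i)}\in V$ with $x^{(i)}(\lambda_i)=w(\lambda_i)$ and $\|x^{(i)}\|\leq\sqrt G\|w\|$.
The polynomial
\[
\widetilde w=w-\sum_ix^{(i)}\ell_i
\]
vanishes at every $\lambda_i$, and $\|\widetilde w\|\leq G^{3/2}\Lambda\|w\|$.
Write $\widetilde w=w_1+\cj w_2$ with complex polynomials $w_1,w_2$.
Both vanish at every $\lambda_i$, so that $\widetilde w=xa$ for some $x\in\calP_F$, which depends real linearly on $w$.

Define $y^{(i)}$ by $y^{(i)}(z-\lambda_i)=\widetilde w$.
Its coefficients are $y^{(i)}_n=\sum_{k>n}\widetilde w_k\lambda_i^{k-n-1}$, whence $\|y^{(i)}\|\leq G\|\widetilde w\|$.
From $\sum_i\ell_i=1$ we get $x=\sum_iy^{(i)}a'(\lambda_i)^{-1}$, and therefore
\[
\|x\|\,\|a\|_1\leq2dG\Lambda\|\widetilde w\|\leq2G^{7/2}\Lambda^2\|w\|.
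\]
The condition $x\in V$ defines a real subspace of real codimension at most $4r$.
On this subspace, \eqref{eq:shift} applies to each term of $w=xa+\sum_ix^{(i)}\ell_i$ and gives $\|\bfH_Gw\|\leq3G^{7/2}\Lambda^2\varepsilon\|w\|$.
Since $3\leq\sqrt G$, the result follows from the min-max principle.
\end{proof}

We now turn to lower bounds.
They are obtained by perturbing a complex sequence of rank $r$ in the direction of $\cj$.
For a complex polynomial $v$ of degree $r$, an integer $m>r$ and $\lambda\in\bbC$, let
\[
K_m(\lambda):=\max\left\{\frac{|p(\lambda)|^2}{\|vp\|^2}\;\middle|\;p\in\bbC[z],\ p\neq0,\ \deg p<m-r\right\}.
\]
This is the reciprocal of a Christoffel function for the weight $|v|^2$ on the unit circle.

\begin{lemma}\label{lem:lower}
Let $1\leq r<F$.
For every complex polynomial $v$ of degree $r$ and every $\alpha\in\bbC$ with $|\alpha|=1$,
\[
\kappa_r^2\geq\frac{F-r}{G-r}\,\frac{K_G(\alpha)}{K_F(\alpha)}.
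\]
\end{lemma}
\begin{proof}
Define a complex sequence $f$ by $f_0=\cdots=f_{r-2}=0$, $f_{r-1}=1$ and $\sum_iv_if_{n+i}=0$ for $n\geq0$.
Let $\{m,m'\}=\{F,G\}$, and let $\bfA$ be the $m\times m'$ Hankel matrix of $f$.
Its upper left $r\times r$ block is invertible, and its kernel contains the multiples of $v$ of degree less than $m'$.
Hence $\bfA$ has rank $r$, and its kernel consists exactly of these multiples.
The same holds for $\bfA^\T$, with $m$ in place of $m'$.
Let $\bfQ_1$ and $\bfQ_2$ be the complex orthogonal projectors onto $\ker\bfA^*$ and $\ker\bfA$.

Let $\overline v$ be the polynomial with conjugate coefficients, and fix $\lambda\in\bbC$.
Choose a complex linear form $g$ on polynomials of degree less than $N$ such that $g(v\overline vp)=p(\lambda)$ whenever $\deg p<N-2r$.
Let $\bfE$ be the $m\times m'$ Hankel matrix of the sequence $g_n=g(z^n)$, so that $x^\T\bfE y=g(xy)$ for complex vectors $x,y$.

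The Hankel matrix of $h_n=f_n+\delta g_n\cj$, with $\delta>0$, is $\bfA+\delta\bfE\cj$.
We use the usual expansion of small singular values (see \cite{stewart}), which remains valid over $\bbH$ by the following argument.
In singular bases of $\bfA$, block elimination with factors $\bfI+O(\delta)$ reduces $\bfA+\delta\bfE\cj$ to two diagonal blocks.
The first is an $O(\delta)$ perturbation of a fixed invertible $r\times r$ matrix, and the second represents $\delta\bfQ_1\bfE\cj\bfQ_2+O(\delta^2)$.
Since $\cj\bfQ_2=\overline{\bfQ_2}\,\cj$, it follows that
\[
\lim_{\delta\to0}\frac{\sigma_{r+1}(\bfA+\delta\bfE\cj)^2}{\delta^2}=\|\bfQ_1\bfE\overline{\bfQ_2}\|^2
=\max_{p,q}\frac{|g(vp\,\overline vq)|^2}{\|vp\|^2\|\overline vq\|^2}=K_m(\lambda)K_{m'}(\overline\lambda),
\]
where $p,q$ range over nonzero complex polynomials with $\deg p<m-r$ and $\deg q<m'-r$.
Comparing the two choices of $(m,m')$ gives, with $R=K_G/K_F$,
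\[
\kappa_r^2\geq R(\lambda)/R(\overline\lambda).
\]

Replacing $v(z)$ by $v(\zeta z)$, with $|\zeta|=1$, replaces $R(\lambda)$ by $R(\zeta\lambda)$.
Given $\beta$ on the unit circle, take $\zeta^2=\alpha\beta$ and $\lambda=\alpha/\zeta$.
This shows that $\kappa_r^2\geq R(\alpha)/R(\beta)$ for every such $\beta$.
Finally, $K_m=\sum_i|p_i|^2$, where $(p_i)$ is a basis of the polynomials of degree less than $m-r$ that is orthonormal for the norm $\|vp\|$.
Thus $K_m|v|^2$ has mean $m-r$ on the circle, and some $\beta$ satisfies $R(\beta)\leq(G-r)/(F-r)$.
\end{proof}

Two choices of $v$ match the two factors $4^d$ and $830^r$ in the upper bounds.

\begin{proposition}\label{prop:lower}
If $1\leq r<F$ and $d\geq1$, then $\kappa_r\geq\max\big(B^{1/2},\,9^{-r}B,\,9^{-d}B\big)$.
\end{proposition}
\begin{proof}
First, take $v=(z-1)^r$ and $\alpha=1$.
If $w=vp$, then $p(1)=w^{(r)}(1)/r!=\sum_nw_n\binom nr$.
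In $\bbC^m$, the multiples of $v$ form the orthogonal complement of the sequences $(Q(n))_{0\leq n<m}$ with $\deg Q<r$.
Hence $K_m(1)$ is the squared distance from $\big(\binom nr\big)_{0\leq n<m}$ to these sequences.
By (P3), it equals $c_r\,(r!)^{-2}\prod_{i=-r}^r(m+i)$, and Lemma \ref{lem:lower} gives
\[
\kappa_r^2\geq\prod_{i=1-r}^r\frac{G+i}{F+i}=\prod_{m=F}^{G-1}\Big(1+\frac{2r}{m+1-r}\Big).
\]
Each factor of the last product is at least $1+r/(m-r)$, so that $\kappa_r^2\geq B$ by \eqref{eq:B}.
Each factor of the first product is at least $\frac{G+r}{F+r}\geq\frac{G-1}{3(F-1)}$.
By \eqref{eq:Bbounds}, this gives $\kappa_r\geq(3e)^{-r}B\geq9^{-r}B$.

Second, let $M=G-r\geq2$ and $\zeta_k=\exp\big(\ci\pi(2k-M+1)/G\big)$ for $0\leq k<M$.
These points are distinct roots of $z^G-(-1)^{M-1}$, so that
\[
v=\frac{z^G-(-1)^{M-1}}{\prod_k(z-\zeta_k)}
\]
is a polynomial of degree $r$, which vanishes at all the other roots.
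For $\deg p<M$, the discrete Parseval identity reads
\[
\|vp\|^2=\frac1G\sum_{k=0}^{M-1}|v(\zeta_k)|^2|p(\zeta_k)|^2.
\]
Moreover, $|\zeta_k-1|\leq\gamma:=\pi(M-1)/G$ for all $k$.
If $\deg p<F-r$, then $(z-1)^dp$ has degree less than $M$ and $\|v(z-1)^dp\|\leq\gamma^d\|vp\|$.
Evaluating at $\alpha=-1$ shows that $K_G(-1)\geq(2/\gamma)^{2d}K_F(-1)$.
Since $\frac{F-r}{G-r}\geq\frac1{d+1}\geq2^{-d}$, Lemma \ref{lem:lower} and \eqref{eq:Bbounds} yield
\[
\kappa_r\geq\Big(\frac{\sqrt2\,G}{\pi(G-1-r)}\Big)^d\geq\Big(\frac{\sqrt2}{\pi e}\Big)^dB\geq9^{-d}B.\qedhere
\]
\end{proof}

The main theorem of the paper collects these estimates.

\begin{theorem}\label{thm:main}
Let $1\leq r<F\leq G$, and set $B=\binom{G-1}{r}/\binom{F-1}{r}$ and $t=\min(r,G-F)$.
The smallest constant $\kappa_r$ such that
\[
\kappa_r^{-1}\,\sR_{r+1}(\bfH)\leq\sL_{r+1}(\bfH)\leq\kappa_r\,\sR_{r+1}(\bfH)
\]
for every Hankel matrix $\bfH\in\bbH^{F\times G}$ satisfies
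\begin{equation}\label{eq:main}
9^{-t}B\leq\kappa_r\leq2^{17t}B\qquad\text{and}\qquad B^{1/2}\leq\kappa_r\leq G^5B^{73}.
\end{equation}
\end{theorem}
\begin{proof}
If $d=0$, then $\kappa_r=B=1$. Assume $d\geq1$.
Both lower bounds are in Proposition \ref{prop:lower}.
If $d\leq r$, the first upper bound follows from Theorem \ref{thm:step}.
If $r\leq d$, it follows from Proposition \ref{prop:long}, since $64(r+1)830^r\leq2^{17r}$ and $(G/F)^r\leq B$.

For the second upper bound, recall that $B\geq(1+d/F)^r$.
In particular, $B\geq2^{rd/F}$ when $d\leq F$.
There are three cases.

Case 1. If $d>F$, then $B\geq2^r$, and the first upper bound gives $\kappa_r\leq B^{18}$.

Case 2. If $d\leq F$ and $r>F/32$, then $4^d\leq2^{64rd/F}\leq B^{64}$, and Theorem \ref{thm:step} gives $\kappa_r\leq B^{65}$.

Case 3. If $d\leq F$ and $r\leq F/32$, then Proposition \ref{prop:remez} gives $\kappa_r\leq G^5B^{16\pi/\log2}\leq G^5B^{73}$.
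\end{proof}

As $B$ and $t$ are nondecreasing in $r$, we also obtain the best constant for all singular values at once, with the same type of precision.

\begin{corollary}\label{cor:uniform}
Let $2\leq F\leq G$ and $t=\min(F-1,G-F)$. Then
\[
9^{-t}\binom{G-1}{F-1}\leq\max_{0\leq r<F}\kappa_r\leq2^{17t}\binom{G-1}{F-1}.
\]
\end{corollary}
\begin{proof}
The case $F=G$ is immediate.
Otherwise, use Theorem \ref{thm:main} with $r=F-1$ for the lower bound, and with $1\leq r<F$ together with $\kappa_0\leq2$ for the upper bound.
\end{proof}

\section{Discussions}\label{sec:discussion}

\paragraph{Remarks on Theorem \ref{thm:main}}
For fixed $r\geq1$, it follows from \eqref{eq:Bbounds} and \eqref{eq:main} that $\kappa_r$ is of order $(G/F)^r$, with constants depending only on $r$.
Hence, at a given order $r$, left and right singular values are comparable independently of the length of the sequence, provided that the aspect ratio stays bounded.
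For fixed $d\geq1$, each factor $m/(m-r)$ in \eqref{eq:B} lies between $F/(d(F-r))$ and $F/(F-r)$.
Thus $\kappa_r$ is of order $(F/(F-r))^d$, with constants depending only on $d$.
More generally, along any family of parameters, $\kappa_r$ is bounded by a power of $G$ if and only if $B$ is.

When $r$ and $d$ are both proportional to $F$, the growth is exponential.
For instance, if $G=2F$ and $r=F-1\geq1$, then $\kappa_r\geq\binom{2F-1}{F-1}^{1/2}\geq2^F/(2\sqrt F)$.
The left and right numerical ranks of such a matrix can therefore differ over an exponentially wide range of thresholds, although its exact ranks are equal.

\paragraph{Low-rank Hankel approximation}
Let $\widehat\bfH$ be a Hankel matrix of right rank at most $r$, with the same size as $\bfH$.
Its left rank is also at most $r$, so that Lemma \ref{lem:general} gives
\[
\|\bfH-\widehat\bfH\|\geq\max\Big(\sR_{r+1}(\bfH),\ \tfrac12\sL_{r+1}(\bfH)\Big).
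\]
Consequently, any bound of the form $\inf_{\widehat\bfH}\|\bfH-\widehat\bfH\|\leq C\,\sR_{r+1}(\bfH)$, valid for all $F\times G$ quaternion Hankel matrices, requires $C\geq\kappa_r/2$.
The conjugate of the matrix in Example \ref{ex:two} shows that $C$ must grow with $G$ even for two rows and $r=1$.
A small right singular value alone can thus be a poor indicator of the existence of a nearby Hankel matrix of low rank.

\paragraph{A stable notion of rank}
For $\eta>0$, define the left and right effective ranks by
\[
\mathrm{erank}_{\rm L}(\bfH)=\sum_k\frac{\sL_k(\bfH)^2}{\sL_k(\bfH)^2+\eta^2},\qquad
\mathrm{erank}_{\rm R}(\bfH)=\sum_k\frac{\sR_k(\bfH)^2}{\sR_k(\bfH)^2+\eta^2}.
\]
They are equal to $F-\tr\bfT_F$ and $G-\tr\bfT_G$, respectively.
By \eqref{eq:trace}, the ratio $\tr\bfT_m/m$ is nondecreasing in $m$.
Applying this fact to the sequence and to its conjugate gives
\[
\frac FG\,\mathrm{erank}_{\rm R}(\bfH)\leq\mathrm{erank}_{\rm L}(\bfH)\leq\frac GF\,\mathrm{erank}_{\rm R}(\bfH)
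\]
for all $\eta>0$ and $F\leq G$.
Unlike individual singular values, effective ranks are always comparable within the aspect ratio.

\paragraph{Open questions}
The numerical constants in \eqref{eq:main} have not been optimized, and our bounds do not give the exact exponential rate of $\kappa_r$ when $r$ and $d$ are proportional to $F$.
We also do not know whether $\kappa_r\leq G^CB$ holds for an absolute constant $C$.

\end{document}
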